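\documentclass[12pt,oneside]{amsart}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title[On the exact power of random information]{On the exact power of random information\\ for Sobolev functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $L_q$-approximation in $W_p^s([0,1]^d)$, $p\le q$, from function
values at $n$ independent uniform points. The expected radius of this information
is known to be of order $(\log n/n)^{s/d-1/p+1/q}$. We show that the radius,
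divided by this rate, converges almost surely and in mean, and we identify the
limit by an extremal problem on a wedge. We also find the law of the fluctuations,
for the radius itself if $p=2$ or $q=\infty$ and for the local radius at zero
in all cases. It is a Gumbel law whenever $p<q$.
\end{abstract}

\maketitle

\section{Introduction}

Sampling points that are drawn at random leave holes. For some approximation
problems this does no harm. For others the worst case error is decided by the
largest holes, and random points fall behind optimal points by a logarithmic
factor. Estimates of this loss usually contain unspecified constants. They do not
tell us how many samples to draw, or whether two runs of the same experiment give
information of nearly the same quality. This leads to the question:
\begin{center}
How good is random information exactly, and how much does its quality vary?
\end{center}

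We work in the framework of Hinrichs, Krieg, Novak, Prochno and
Ullrich~\cite{HKNPU}. Let $F$ be the unit ball of a normed space of continuous
real functions on $[0,1]^d$, let $x_1,x_2,\dots$ be independent and uniformly
distributed in the cube, and put $N_n(f)=(f(x_1),\dots,f(x_n))$. For
approximation in $L_q$, the radius of this information and its local radius at
zero are
\[
 r(N_n)=\inf_{\varphi\colon\R^n\to L_q}\,\sup_{f\in F}\|f-\varphi(N_n(f))\|_q,
 \qquad
 r(N_n,0)=\sup_{f\in F,\ N_n(f)=0}\|f\|_q .
\]
The first is the smallest error that any algorithm can guarantee with these data,
and the second is the size of the largest fooling function. One has
\begin{equation}\label{eq:two}
 r(N_n,0)\le r(N_n)\le 2\,r(N_n,0),
\end{equation}
with equality on the left if the space is a Hilbert space or if $q=\infty$,
see \cite[Section~4.2]{NW08}.

We answer the question for the Sobolev spaces $W_p^s([0,1]^d)$ with $p\le q$,
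for which the order of $\E[r(N_n)]$ was found in \cite{HKNPU}.
Section~\ref{s2} replaces the order by an asymptotic equality, for all parameters
admitted there and without the loss of the factor two in \eqref{eq:two}.
The constant comes from holes of the least favourable shape along the edges of the
cube. Section~\ref{s3} shows that the relative fluctuations of $r(N_n,0)$ are of
exact order $1/\log n$ and determines their law. Neither proof requires us to
know the least favourable shape, or even that one exists.

Two ideas are borrowed from the study of Dirichlet eigenvalues among random
obstacles. The principle that the leading order is governed by an empty region
of optimal shape goes back to Donsker and Varadhan~\cite{DV75} and
Sznitman~\cite{Sz98}. Slight dilations of a Poisson cloud are used by
Sznitman~\cite{Sz23} to prove deconcentration of the lowest eigenvalue.
Here we dilate only a neighbourhood of the hole and obtain the exact cost of
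the operation.

\section{The asymptotic constant}\label{s2}

\subsection{Approximation in Sobolev spaces on the cube}

Throughout, let $d,s\in\N$ and $1\le p\le q\le\infty$ with $s>d/p$, and put
\[
 \alpha=\frac sd-\frac1p+\frac1q>0 .
\]
The class $F$ is the unit ball of $W_p^s([0,1]^d)$. We use the norm and the seminorms
\[
 \|f\|_{W_p^s}=\Big(\sum_{|\beta|\le s}\|D^\beta f\|_p^p\Big)^{1/p},
 \qquad
 |f|_A=\Big(\sum_{|\beta|=s}\|D^\beta f\|_{L_p(A)}^p\Big)^{1/p},
\]
with maxima if $p=\infty$, and write $|f|$ if $A$ is the whole domain of $f$.
Sobolev functions are identified with their continuous representatives.
The result that we sharpen is in \cite[Section~2.3]{HKNPU}.

\begin{thm}[Hinrichs, Krieg, Novak, Prochno, Ullrich]\label{thm:old}
Up to constants that do not depend on $n\ge2$, one has
$\E[r(N_n)]\asymp(\log n/n)^\alpha$.
\end{thm}

Krieg and Sonnleitner~\cite{KS24} later characterized the radius of arbitrary
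point sets in convex domains and settled the case $q<p$. Krieg, Novak and
Sonnleitner~\cite{KNS22} treated random points in domains with an interior cone
condition. See \cite{KU26,SU23} for surveys. These results hold up to constants.
The existence of asymptotic constants for such problems is conjectured in
\cite[Remark~6]{KNS22}.

Near a face of dimension $k$, the cube looks like the cone
\[
 K_k=\R^k\times[0,\infty)^{d-k},\qquad 0\le k\le d .
\]
Let $X_k$ be the space of functions in $W_p^s(K_k)$ with bounded support.
No condition is imposed on $\partial K_k$. We define
\[
 S_k=\sup\big\{\|v\|_q\,:\,v\in X_k,\ |v|\le1,\ \vol\{v\ne0\}\le1\big\},
 \qquad \kappa_k=S_k^{1/\alpha}.
\]
A dilation by the factor $t$ multiplies $\|v\|_q/|v|$ by $t^{d\alpha}$.
Hence $S_k$ is the best constant in the Faber--Krahn type inequality
\begin{equation}\label{eq:FK}
 \|v\|_q\le S_k\,\big(\vol\{v\ne0\}\big)^\alpha\,|v|,\qquad v\in X_k .
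\end{equation}

To account for nonzero data we need one more constant. Let $X_k^+$ consist of the
functions on $K_k$ that belong to $W_p^s$ on every bounded box in $K_k$ and whose
derivatives of order $s$ have bounded support. A \emph{system} consists of finitely
many functions $g_j\in X_1^+$ and $v_{ij}\in X_1$, where $i\le I$ and $j\le J$,
such that
\[
 \vol\bigcup_{i}\{v_{ij}\ne0\}\le1\quad\text{for all } j,
 \qquad
 \big\|\big(|g_j+v_{ij}|\big)_j\big\|_{\ell_p}\le1\quad\text{for all } i .
\]
Thus it describes $I$ functions on $J$ disjoint copies of the wedge $K_1$ which
agree outside a hole of volume one in each copy. Its radius is
\[
 \inf_{u_1,\dots,u_J\in L_q(K_1)}\ \max_{i}\
 \big\|\big(\|v_{ij}-u_j\|_q\big)_j\big\|_{\ell_q},
\]
and $S^*$ denotes the supremum of the radii of all systems.

\begin{thm}\label{thm:const}
Let $1\le p\le q\le\infty$ and $s>d/p$. Then
\[
 \Big(\frac n{\log n}\Big)^{\alpha} r(N_n)\to d^{-\alpha}S^*
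 \qquad\text{and}\qquad
 \Big(\frac n{\log n}\Big)^{\alpha} r(N_n,0)\to d^{-\alpha}S_1
\]
almost surely and in $L_m(\PP)$ for every $m<\infty$. In particular,
\[
 \E[r(N_n)]=(1+o(1))\,S^*\Big(\frac{\log n}{d\,n}\Big)^{\alpha}.
\]
We have $0<S_1\le S^*\le2S_1<\infty$, and $S^*=S_1$ if $p=2$ or $q=\infty$.
\end{thm}

By inversion, the number of random samples that is needed to reach the error
$\eps$ is almost surely asymptotic to
$(d\alpha)^{-1}(S^*/\eps)^{1/\alpha}\log(1/\eps)$ as $\eps\to0$.
Explicit values of the limit are given in Section~\ref{s2.4}.

We use the following conventions. Distances refer to the maximum norm. Boxes and
cubes are closed and parallel to the axes, and boxes may be unbounded. The cube with
center $z$ and radius $R$ is $B(z,R)$. We fix a smooth $\psi\colon\R^d\to[0,1]$
that equals one on $B(0,1)$ and is supported in the interior of $B(0,2)$.
Unless stated otherwise, $C$ denotes constants that depend only on $d,s,p,q$.
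The radii are measurable, since they are lower semicontinuous at pairwise distinct
nodes: if the nodes move slightly, function values can be restored by small bumps.

\subsection{Sobolev functions with many zeros}

The proof of Theorem~\ref{thm:const} rests on three deterministic lemmas.
The first is a local form of a well-known estimate, see \cite{NWW05}.

\begin{lemma}\label{lem:zeros}
There is $\theta\in(0,1)$, depending only on $d$ and $s$, with the following
property. Let $\Omega$ be a box with sides at least $h$, let $A\subset\Omega$ be
measurable, and let $v\in W_p^s(\Omega)$ have a zero in every cube of side
$\theta h$ that lies in $\Omega$ and has distance at most $h$ from $A$. Then
\[
 \|v\|_{L_q(A)}\le Ch^{d\alpha}|v|
 \qquad\text{and}\qquad
 \|D^\beta v\|_{L_p(A)}\le Ch^{s-|\beta|}|v|\quad\text{for } |\beta|\le s .
\]
\end{lemma}

\begin{proof}
First let $h=1$ and $A=\Omega=[0,1]^d$. The inequalities of Poincar\'e and Sobolev
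give a polynomial $\pi$ of degree less than $s$ with
$\|v-\pi\|_{W_p^s}+\|v-\pi\|_\infty\le C|v|$. Each point is within distance
$\theta$ of a zero of $v$. Since all norms on the polynomials are equivalent,
$\|\pi\|_\infty\le C|v|+\frac12\|\pi\|_\infty$ if $\theta$ is small, and the claim
follows. In general, cover $\Omega$ by cubes of side $h$ in $\Omega$ with overlap
at most $2^d$ almost everywhere. Apply the rescaled estimate to the cubes that
meet $A$ and sum up, using $p\le q$.
\end{proof}

The second lemma explains the role of the edges. The largest holes along faces of
dimension $k$ have volume about $(k/d)\log n/n$, so the faces compete through the
numbers $k\kappa_k$.

\begin{lemma}\label{lem:cut}
All $S_k$ are positive and finite, and $S_1\le S^*\le2S_1$. For $0\le k<d$ we have
$\kappa_k\ge2\kappa_{k+1}$, with strict inequality if $p<q$.
\end{lemma}

\begin{proof}
Positivity is clear, and finiteness follows from Lemma~\ref{lem:zeros} with
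$\theta h=2$. The systems with $J=1$, $g_1=0$ and two functions $\pm v$ give
$S^*\ge S_1$. The choice $u_j=v_{1j}$, together with \eqref{eq:FK} and $p\le q$,
gives $S^*\le2S_1$.

Let $v\in X_{k+1}$ with $|v|=1$ and $\vol\{v\ne0\}=1$. A hyperplane orthogonal to the
$(k+1)$-st axis cuts $K_{k+1}$ into two copies of $K_k$. Let $y$ and $1-y$ be the
volumes of $\{v\neq0\}$ in the two parts, and $e_-$ and $e_+$ the seminorms of $v$
there. By \eqref{eq:FK},
\[
 \|v\|_q\le S_k\,\big\|\big(y^\alpha e_-,\,(1-y)^\alpha e_+\big)\big\|_{\ell_q}.
\]
Cutting at $y=1/2$ yields $S_{k+1}\le2^{-\alpha}S_k$.

If $p<q$, fix $\eps\in(0,1)$ with $c:=(1+\eps)^\alpha2^{1/q-1/p}<1$. As the
hyperplane moves, $y$ and $e=e_-^p$ increase continuously from $0$ to $1$. So we
may cut where $2y=1-\eps(2e-1)$. By symmetry assume $e\ge1/2$. Then
\[
 2^\alpha\|v\|_q/S_k\le
 \big\|\big((1-\eps(2e-1))^\alpha e^{1/p},\ (1+\eps)^\alpha(1-e)^{1/p}\big)\big\|_{\ell_q}.
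\]
The first entry is less than $e^{1/q}$ and the second is at most $c(1-e)^{1/q}$,
where $x^{1/\infty}=1$. The right-hand side is thus a continuous function of
$e\in[1/2,1]$ that stays below one, and so does its maximum.
\end{proof}

The third lemma turns densely scattered zeros into a solid set of zeros, at
almost no cost in the seminorm.

\begin{lemma}\label{lem:solid}
Let $R\ge1$ and $\eps>0$. The following holds for all sufficiently small
$\delta>0$ and all $I\in\N$. Let $g\in X_k^+$ and $v_1,\dots,v_I\in X_k$, where the
$v_i$ and the derivatives of order $s$ of $g$ vanish outside $B(0,R)$. Let $t$ be
the volume of the set of points in $K_k$ with distance more than $\delta$ from the
common zeros of the $v_i$, and let $a_i=|g|+|v_i|$. Then there are
$\tilde g\in X_k^+$ and $\tilde v_i\in X_k$ with
\[
 \vol\bigcup_i\{\tilde v_i\ne0\}\le t+\eps,\qquad
 \|\tilde v_i-v_i\|_q\le\eps a_i,\qquad
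 |\tilde g+\tilde v_i|\le|g+v_i|+\eps a_i .
\]
If $|g|=0$, one can take $\tilde g=0$.
\end{lemma}

\begin{proof}
Suppose that there are counterexamples $g_m$, $(v_{m,i})_i$, $t_m$ with
$\delta_m\to0$. We pass to subsequences freely. The claim is homogeneous and is not
affected by adding a polynomial of degree less than $s$ to $g_m$. So we may assume
that either all $g_m$ are zero, or $|g_m|=1$ and the $g_m$ are bounded in $W_p^s$
on every bounded box. By the compact Sobolev embedding, $g_m$ converges locally
uniformly to some $g$. The seminorm is lower semicontinuous under this convergence.
If $p=1$, the derivatives of order $s$ of such limits are only finite measures on
the interior of $K_k$, and for the moment $|\cdot|$ denotes the sum of their total
variations.

Let $W=K_k\cap B(0,R)$, and let $Z_m$ be the set of points in $W$ within distance
$\delta_m$ of a common zero of the $v_{m,i}$. These sets are compact and nonempty,
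so we may assume that they converge to a compact set $Z$ in the Hausdorff metric.
Every neighbourhood of $Z$ eventually contains $Z_m$. Hence $U=W\setminus Z$
satisfies $\vol U\le t_m+\eps/2$ for large $m$.

We claim that, for large $m$, each $v=v_{m,i}$ admits a continuous function $w$
that vanishes outside $U$ and satisfies
\begin{equation}\label{eq:w}
 \|w-v\|_q\le\eps a/2,\qquad |g+w|\le|g_m+v|+\eps a/2,\qquad\text{where } a=|g_m|+|v| .
\end{equation}
Otherwise we find a sequence of exceptions $v_m$, with values $a_m>0$. We may assume
$a_m\ge1$, since we can normalize $v_m$ if $g_m=0$. Along a subsequence,
$1/a_m\to b\in[0,1]$ and $v_m/a_m$ converges uniformly to some $u$. This function
vanishes on $Z$ and outside $W$, and $|bg+u|\le\liminf|g_m+v_m|/a_m$. Since
$|g/a_m+u|\to|bg+u|$, the function $w=a_mu$ satisfies \eqref{eq:w} for large $m$.
This proves the claim.

Fix a large $m$ and let $w_i$ belong to $v_{m,i}$. If $p>1$, then $\tilde g=g$ and
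$\tilde v_i=w_i$ give a contradiction. If $p=1$, we smooth locally by the
Meyers--Serrin construction, compare \cite[Theorem~3.9]{AFP00}. Let $f$ be one of
the functions $g$ and $g+w_i$, and let $\eta>0$. Choose a bounded open set $O$ in the
interior of $K_k$, with $\vol O<\eta$, that carries the singular parts of all
$D^\beta f$, $|\beta|=s$. Take a locally finite partition of unity $(\zeta_j)_{j\ge1}$
on $O$ with $0\le\zeta_j\in C_c^\infty(O)$, and set
\[
 \tilde f=f+\sum_j\big(\phi_j*(\zeta_jf)-\zeta_jf\big).
\]
Here the mollifier $\phi_j$ is chosen so narrow that the $j$-th term is supported in
$O$ and has norm at most $\eta2^{-j}$ in $L_\infty$ and in $W_1^{s-1}$, and that the
integrable functions $h_{j,\beta}=D^\beta(\zeta_jf)-\zeta_jD^\beta f$ satisfy
$\|\phi_j*h_{j,\beta}-h_{j,\beta}\|_1\le\eta2^{-j}$ for $|\beta|=s$. Then
\[
 D^\beta\tilde f=\mathbf 1_{K_k\setminus O}\,D^\beta f+\sum_j\phi_j*(\zeta_jD^\beta f)
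 +\sum_j(\phi_j*h_{j,\beta}-h_{j,\beta})
\]
is integrable. Thus $\tilde f\in X_k^+$, $|\tilde f|\le|f|+C\eta$,
$\|\tilde f-f\|_\infty\le\eta$, and $\tilde f=f$ outside $O$. Only finitely many
functions are involved. For small $\eta$, the functions $\tilde g$ and
$\tilde v_i=\widetilde{g+w_i}-\tilde g$ therefore give the contradiction.
\end{proof}

\subsection{Holes along the edges}\label{s2.3}

Let $P$ be a finite subset of a bounded box with sides at least one. For
$0<\delta\le1$ we split the box into congruent cells with sides in $[\delta/2,\delta]$
and denote by $E_\delta$ the union of the cells that contain no point of $P$.
Every point of the box outside $E_\delta$ is within distance $\delta$ of $P$.
Suppose that $P$ is a Poisson process, or consists of a fixed number of independent
uniform points, with intensity $\lambda$ in both cases. A given set of volume $t$ is
then empty with probability at most $e^{-\lambda t}$. If a set $V$ meets at most
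$m\ge1$ cells, a union bound yields
\begin{equation}\label{eq:cells}
 \PP\big[\vol(E_\delta\cap V)\ge t\big]\le m^{1+t(2/\delta)^d}\,e^{-\lambda t}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
We dilate the unit cube to $Q=[0,T]^d$ with $T=(n/\log n)^{1/d}$. The nodes become a
set $P$ of intensity $\lambda=\log n$. Put $\varrho_n=T^{d\alpha}r(N_n)$ and
$\varrho_n^0=T^{d\alpha}r(N_n,0)$. As $F$ is precompact in $L_q$, the number
$\varrho_n$ is the supremum of $\inf_u\max_i\|f_i-u\|_q$ over all finite families
$f_1,\dots,f_I\in W_p^s(Q)$ that agree on $P$ and satisfy
\begin{equation}\label{eq:norm}
 \big\|\big(T^{|\beta|-s}\|D^\beta f_i\|_p\big)_{|\beta|\le s}\big\|_{\ell_p}\le1 .
\end{equation}
Likewise, $\varrho_n^0$ is the supremum of the $L_q$-norms of the functions that
vanish on $P$ and satisfy \eqref{eq:norm}. In this proof, \emph{with high probability}
means that the probability of failure decays like a power of $n$.

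\medskip\noindent\textbf{Step 1: Lower bounds.}
Fix a system and numbers $0<\eta<1$ and $0<t<\eta/d$. We dilate and renormalize the
system so that the holes $U_j=\bigcup_i\{v_{ij}\ne0\}$ have volume at most $t$.
This multiplies its radius by $t^\alpha$. Choose $R$ such that the $v_{ij}$ and the
derivatives of order $s$ of the $g_j$ vanish outside $B(0,R)$. After subtracting
polynomials, each $g_j$ vanishes wherever the first coordinate exceeds $R$.

Divide the vectors $y=(3Rm,0,\dots,0)$ with $m\in\N$ and $m\le T^\eta/(4R)$ into $J$
groups of nearly equal size. The number of $y$ in the $j$-th group for which $U_j+y$
misses $P$ has mean at least $n^{\eta/d-t-o(1)}$. Its variance is at most its mean,
since the events that two disjoint sets miss $P$ are negatively correlated. By
Chebyshev's inequality, with high probability each group contains such a vector $y_j$.
The functions
\[
 f_i=\sum_j(g_j+v_{ij})(\,\cdot-y_j)
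\]
on $Q$ agree on $P$ and satisfy $|f_i|\le1$. They vanish where the first coordinate
exceeds $T^\eta$, so integration in this coordinate gives
$\|D^\beta f_i\|_p\le T^{\eta(s-|\beta|)}$. The left-hand side of \eqref{eq:norm} is
thus at most $1+o(1)$. Restriction to the disjoint cubes $B(y_j,R)$ shows that
$\inf_u\max_i\|f_i-u\|_q$ is at least the radius of the dilated system. The same
construction applies to a single function $v\in X_1$ with $g_1=0$. Since $t$ can be
close to $1/d$, for each $\eps>0$ we have with high probability
\begin{equation}\label{eq:lower}
 \varrho_n\ge d^{-\alpha}S^*-\eps\qquad\text{and}\qquad\varrho_n^0\ge d^{-\alpha}S_1-\eps .
\end{equation}

\medskip\noindent\textbf{Step 2: The holes are small and sparse.}
Fix $\eps\in(0,1)$. A small $h\le1/2$ and a large $L\in\N$ will be chosen in
Step~4, depending only on $\eps$ and $d,s,p,q$. Let $\delta_1=\theta h/2$ and let
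$\Sigma$ be the set of centers of the cells in $E_{\delta_1}$. Every cube of side
$\theta h$ in $Q$ contains a point of $P$ or of $\Sigma$. Put
\[
 M=\lceil2(2/\delta_1)^d\rceil,\qquad H=2^L,\qquad R_*=2H(3H)^{d+M},
\]
and let $\delta\le1$ be admissible in Lemma~\ref{lem:solid} for $R_*$, $\eps$ and all
$k$. With high probability,
\begin{itemize}
\item[(i)] no cube of radius $R_*$ contains more than $M$ points of $\Sigma$,
\item[(ii)] $\vol(E_\delta\cap B(z,R_*))\le k/d+\eps$ whenever $z$ lies in a
$k$-dimensional face of $Q$, $1\le k\le d$,
\item[(iii)] no point of $\Sigma$ is within distance $R_*$ of a vertex of $Q$.
\end{itemize}
To see this, apply \eqref{eq:cells} to cubes of radius $R_*+2$. For (i) it suffices
to test $O(n)$ of them, and each fails with probability $O(n^{-2})$. For (ii) it
suffices to test $O(n^{k/d})$ of them, and each fails with probability
$O(n^{-k/d-\eps})$. Property (iii) concerns a bounded number of cells.
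From now on we assume (i)--(iii) and $T>R_*$.

\medskip\noindent\textbf{Step 3: Clusters.}
Start with the cubes $B(x,2)$, $x\in\Sigma$, and apply the following operations as long
as possible.
\begin{itemize}
\item[(a)] If $B(z,R)$ is in the family and $B(z,HR)$ meets a facet of $Q$ that does not
contain $z$, project $z$ onto this facet and replace $R$ by $3HR$.
\item[(b)] If $B(z,R)$ and $B(z',R')$ are two members with $R'\le R$ such that $B(z,HR)$
meets $B(z',HR')$, delete the second and replace $R$ by $3HR$.
\end{itemize}
The new cube always contains the cubes that it replaces. No cube is enlarged $d+1$ times
by (a) or $M$ times by (b). Indeed, at the first violation it would have been enlarged at
most $d+M$ times, so that $HR\le R_*<T$. Then its center cannot have visited two opposite
facets, and by (i) it cannot contain $M+1$ points of $\Sigma$.

Hence the procedure ends with cubes $B(z_j,R_j)$ that cover the $2$-neighbourhood of
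$\Sigma$ and satisfy $HR_j\le R_*$. The cubes $B(z_j,HR_j)$ are disjoint, and a symmetry of
$Q$ followed by a translation identifies $Q\cap B(z_j,HR_j)$ with $K_{k_j}\cap B(0,HR_j)$.
Here $k_j$ is the dimension of the smallest face containing $z_j$, and $k_j\ge1$ by (iii).
These identifications preserve the seminorm.

\medskip\noindent\textbf{Step 4: Reduction to a system.}
Let $p<\infty$, and let $f_1,\dots,f_I$ agree on $P$ and satisfy \eqref{eq:norm}. Put $g=f_1$
and $v_i=f_i-g$, so that $|v_i|\le2$. On $A=Q\setminus\bigcup_jB(z_j,R_j)$,
Lemma~\ref{lem:zeros} gives
\begin{equation}\label{eq:outside}
 \|v_i\|_{L_q(A)}\le Ch^{d\alpha}\qquad\text{and}\qquad
 \|D^\gamma v_i\|_{L_p(A)}\le Ch\quad\text{for }|\gamma|<s .
\end{equation}
Choose $R_j'\in\{R_j,2R_j,\dots,2^{L-1}R_j\}$ such that the shell
$A_j=Q\cap B(z_j,2R_j')\setminus B(z_j,R_j')$ minimizes $|g|_{A_j}$. Then
$\sum_j|g|_{A_j}^p\le1/L$. By Poincar\'e's inequality there is a polynomial $\pi_j$ of
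degree less than $s$ with
\[
 \|D^\gamma(g-\pi_j)\|_{L_p(A_j)}\le C(R_j')^{s-|\gamma|}\,|g|_{A_j},\qquad|\gamma|<s .
\]
If $d=1$, the shell has two components, and $\pi_j$ stands for one polynomial to the left of
$z_j$ and another one to the right. With $\chi_j=\psi((\,\cdot-z_j)/R_j')$ we define
\[
 g_j=\chi_jg+(1-\chi_j)\pi_j\in X_{k_j}^+\qquad\text{and}\qquad v_{ij}=\chi_jv_i\in X_{k_j}.
\]
For $|\beta|=s$, the Leibniz rule gives
\[
 D^\beta(g_j+v_{ij})=\chi_jD^\beta f_i+\sum_{\gamma<\beta}\binom\beta\gamma
 D^{\beta-\gamma}\chi_j\,\big(D^\gamma(g-\pi_j)+D^\gamma v_i\big),
\]
and the sum vanishes outside $A_j\subset A$. With \eqref{eq:outside} and a suitable choice
of $h$ and $L$, we get
\[
 \big\|\big(|g_j+v_{ij}|\big)_j\big\|_{\ell_p}\le1+CL^{-1/p}+Ch\le1+\eps,
 \qquad
 \Big\|v_i-\sum_jv_{ij}\Big\|_q\le Ch^{d\alpha}\le\eps .
\]
Since $v_{1j}=0$, it follows that $\|(|g_j|+|v_{ij}|)_j\|_{\ell_p}\le6$.

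Now apply Lemma~\ref{lem:solid} for each $j$. The $v_{ij}$ vanish on $P$, so the volume $t$
in that lemma is at most $k_j/d+\eps$ by (ii). We obtain $\tilde g_j$ and $\tilde v_{ij}$ with
holes of volume at most $k_j/d+2\eps$ and
\[
 \big\|\big(|\tilde g_j+\tilde v_{ij}|\big)_j\big\|_{\ell_p}\le1+7\eps,
 \qquad
 \big\|\big(\|\tilde v_{ij}-v_{ij}\|_q\big)_j\big\|_{\ell_q}\le6\eps .
\]
Cut $K_{k_j}$ into two copies of $K_{k_j-1}$ by a hyperplane that bisects the volume of the
hole, and repeat this in each part until $2^{k_j-1}$ copies of $K_1$ remain. If $k_j=1$, no cut
is made. As $k2^{1-k}\le1$, the hole in each copy has volume at most $1/d+2\eps$. Up to scaling,
the restrictions to all these wedges form a system. We glue nearly optimal centers for this system
together, restrict them to the cubes $B(z_j,HR_j)$, extend by zero and add $g$. This yields
$\inf_u\max_i\|f_i-u\|_q\le(1+7\eps)(1/d+2\eps)^\alpha S^*+7\eps$, and hence
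\begin{equation}\label{eq:upper}
 \varrho_n\le(1+7\eps)(1/d+2\eps)^\alpha S^*+7\eps .
\end{equation}

To bound $\varrho_n^0$, take $f_1=0$ and any $f_2$ that vanishes on $P$ and satisfies
\eqref{eq:norm}. Then $\pi_j$, $g_j$ and $\tilde g_j$ are zero, and the argument also works for
$p=\infty$. Applying \eqref{eq:FK} on each wedge, we get
\begin{equation}\label{eq:upper0}
 \varrho_n^0\le(1+7\eps)(1/d+2\eps)^\alpha S_1+7\eps .
\end{equation}

\medskip\noindent\textbf{Step 5: Conclusion.}
If $p=2$ or $q=\infty$, then $\varrho_n=\varrho_n^0$, and \eqref{eq:lower} and \eqref{eq:upper0}
force $S^*=S_1$. In particular, \eqref{eq:upper} also holds for $p=\infty$. So $\varrho_n$ and
$\varrho_n^0$ lie in any given neighbourhood of their claimed limits with high probability. The
Borel--Cantelli lemma gives almost sure convergence along $n=\lceil a^j\rceil$ for every $a>1$.
Both radii decrease in $n$, so letting $a\downarrow1$ gives it along the full sequence.

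Finally, let $\Delta$ be the supremum of the sides of the cubes in $Q$ that miss $P$. Then
$\varrho_n\le2\varrho_n^0\le C\Delta^{d\alpha}$. This follows from Lemma~\ref{lem:zeros} if
$2\Delta/\theta\le T$, and from $r(N_n,0)\le C$ otherwise. A partition of $Q$ into cubes of side
between $x/4$ and $x/2$ shows that $\PP[\Delta>x]\le Cn^{1-(x/4)^d}$ for $x\ge2$. Hence every moment
of $\varrho_n$ is bounded in $n$, which implies convergence in $L_m(\PP)$.
\end{proof}

\subsection{Explicit constants for uniform approximation}\label{s2.4}

In two families of cases, $S_1$ can be read off from known sharp inequalities.

\begin{cor}\label{cor:explicit}
Let $q=\infty$ and $1/p+1/p'=1$. Then
\[
 \lim_{n\to\infty}\Big(\frac n{\log n}\Big)^\alpha\E[r(N_n)]=
 \begin{cases}
 \displaystyle\frac1{\Gamma(1+1/p')}\Big(\frac{\Gamma(1+d/p')}{2d}\Big)^{1/d}
 \Big(\frac{1-1/p}{1-d/p}\Big)^{1/p'}&\text{if } s=1,\ p>d,\\[5mm]
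 \displaystyle\frac{2^{1-2s}}{(s-1)!\,\sqrt{2s-1}}&\text{if } d=1,\ p=2 .
 \end{cases}
\]
\end{cor}

\begin{proof}
Let $s=1$ and $p<\infty$, and let $\omega=(2\Gamma(1+1/p'))^d/\Gamma(1+d/p')$ be the volume of the
unit ball of $\ell_{p'}^d$. By convex symmetrization \cite{AFTL97}, the integral
$\int_{\R^d}\|\nabla v\|_{\ell_p}^p$ does not increase if the modulus of $v$ is rearranged into an
equimeasurable decreasing function $\phi(\|x\|_{\ell_{p'}})$. For $S_d$ we may thus assume that $v$
has this form with $\phi(R)=0$, where $\omega R^d=1$. As in Talenti's Euclidean
result~\cite{Ta94}, H\"older's inequality gives the sharp bound
\[
 \phi(0)\le|v|\Big(\int_0^R(d\omega t^{d-1})^{-1/(p-1)}\,{\rm d}t\Big)^{1/p'}
 =d^{-1/p}\omega^{-1/d}\Big(\frac{1-1/p}{1-d/p}\Big)^{1/p'}|v| .
\]
The same value of $S_d$ is correct for $p=\infty$, since $\{v\ne0\}$ then contains an open
$\ell_1$-ball of radius $\|v\|_\infty/|v|$. Even reflection from $K_1$ to $\R^d$ shows that
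$S_1\le2^{1-1/d}S_d$. Equality holds because the extremal functions are even in each variable. It
remains to multiply by $d^{-\alpha}=d^{1/p-1/d}$.

Now let $d=1$, $p=2$ and $\vol\{v\ne0\}\le1$. Around a point where $v$ has maximal modulus, take the
largest open interval that contains no accumulation point of zeros. It contains only countably many
zeros, so its length is at most one. By Rolle's theorem, $v,\dots,v^{(s-1)}$ vanish at its ends. For
functions on $[0,1]$ with these boundary conditions, the best constant in
$v(x)^2\le c_x\|v^{(s)}\|_2^2$ is $c_x=(x(1-x))^{2s-1}/(((s-1)!)^2(2s-1))$, see \cite{Ka10}.
Hence $S_1=\sqrt{c_{1/2}}$.
\end{proof}

\begin{rem}
For $s=1$ and $p=q=\infty$, the radius is eventually the covering radius of the nodes in the
$\ell_1$-norm. Precise asymptotics for covering radii are known from stochastic geometry, see
Janson~\cite{Ja86} and, for Euclidean balls and the effect of the faces of a polytope,
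Penrose~\cite{Pe23}. For general parameters, the covering radius determines $r(N_n)$ only up to
constants.
\end{rem}

\begin{rem}
In \cite[Remark~6]{KNS22} the possibility is raised that asymptotic constants depend on the domain
only through its volume. The constant in Theorem~\ref{thm:const} is a boundary effect. By
Lemma~\ref{lem:cut}, it exceeds the whole-space constant $S_d$ at least by the factor
$(2^{d-1}/d)^\alpha$.
\end{rem}

\section{The limit distribution}\label{s3}

We turn to the fluctuations. They are best described in terms of
\[
 Z_n=n\cdot r(N_n,0)^{1/\alpha},
\]
which is asymptotic to $(\kappa_1/d)\log n$ by Theorem~\ref{thm:const}.

\begin{thm}\label{thm:gumbel}
Let $1\le p\le q\le\infty$ and $s>d/p$. There are deterministic numbers
$b_{n,k}=(k/d+o(1))\log n$ such that
\[
 \sup_{t\in\R}\,\bigg|\,\PP[Z_n\le t]-\exp\Big(-\sum_{k=1}^{\min\{2,d\}}e^{\,b_{n,k}-t/\kappa_k}\Big)\bigg|\to0 .
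\]
If $p<q$ or $d=1$, then
\[
 \lim_{n\to\infty}\PP\big[Z_n/\kappa_1-b_{n,1}\le x\big]=\exp(-e^{-x})\qquad\text{for all } x\in\R .
\]
If $p=2$ or $q=\infty$, the same holds with $r(N_n)$ in place of $r(N_n,0)$.
\end{thm}

We will write $Z_n$, up to a negligible error, as a maximum of independent local quantities.
For a box $\Omega$, a bounded box $A\subset\Omega$ and a point set $P$, let
\[
 Y(A)=\sup\Big\{\big(\|v\|_q/|v|\big)^{1/\alpha}\,:\,0\ne v\in W_p^s(\Omega),\
 v=0\text{ on }P\cup(\Omega\setminus A)\Big\}.
\]
This depends only on the points in $A$, increases with $A$, decreases with $P$, and scales like a
volume. It is measurable for the same reason as the radii.

\subsection{The probability of a large hole}

We begin with a variant of the IMS localization from spectral theory.

\begin{lemma}\label{lem:local}
Let $\Omega$ be a box with sides at least $h$. Let $0\ne v\in W_p^s(\Omega)$ have bounded support and
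a zero in every cube of side $\theta h$ in $\Omega$. For every integer $M>2d$ there is a smooth
function $\chi$, supported in a cube of side $M^2h$, such that $\chi v\ne0$ and
\[
 \frac{\|\chi v\|_q}{|\chi v|}\ge\Big(1-\frac CM\Big)\frac{\|v\|_q}{|v|}.
\]
\end{lemma}

\begin{proof}
By scaling, let $h=1$. Take a smooth $\phi\colon\R\to[0,1]$ that is supported in $[0,M^2]$, equals one
on $[M,M^2-M]$, and has derivatives of orders $1,\dots,s$ bounded by $C/M$. For
$a\in\{0,\dots,M-1\}$ and $j\in\Z^d$ put
\[
 \chi_{a,j}(y)=\prod_{i=1}^d\phi(y_i-aM-j_iM^2),\qquad\chi_a=\sum_j\chi_{a,j}.
\]
At each point, $\chi_a=1$ for all but at most $2d$ values of $a$. Averaging over $a$, we find one with
$\|\chi_av\|_q\ge(1-2d/M)\|v\|_q$. The Leibniz rule and Lemma~\ref{lem:zeros} give
$|\chi_av|\le(1+C/M)|v|$. The functions $\chi_{a,j}v$ have essentially disjoint supports and $p\le q$.
So one of them has a quotient at least as large as that of their sum.
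\end{proof}

The next result is the core of the proof. Its first part gives a tail probability only up to a factor
$e^{o(\lambda)}$. Its second part, used in both directions, nevertheless identifies the ratio of two
nearby tail probabilities.

\begin{prop}\label{prop:tail}
Let $0\le k\le d$, $\Omega=K_k$ and $\kappa=\kappa_k$. Let $\lambda\to\infty$ along a sequence, and let
$A=\prod_{i=1}^d[0,a_i]$ vary along it such that $\min a_i\to\infty$ and $\log\max a_i=o(\lambda)$.
Let $P$ be a Poisson process of intensity $\lambda$ on $A$ and $Y=Y(A)$. Then, for every $u\in\R$,
\[
 \PP[Y>\kappa]=e^{-\lambda+o(\lambda)}
 \qquad\text{and}\qquad
 \liminf\frac{\PP[Y>\kappa(1+u/\lambda)]}{\PP[Y>\kappa]}\ge e^{-u}.
\]
\end{prop}

\begin{proof}
We use the sets $E_\delta\subset A$ from Section~\ref{s2.3}.

\medskip\noindent\textbf{Step 1: A large value needs a hole.}
We claim that for each $\eps\in(0,1/4)$ there is $R_0=R_0(\eps)$ such that, for all sufficiently small
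$\delta$ (depending on $\eps$ but not on $A$ or $P$),
\begin{equation}\label{eq:hole}
 Y>\kappa,\ \ \vol E_\delta\le2\quad\Longrightarrow\quad
 \vol(E_\delta\cap W)\ge1-2\eps\ \text{ for a cube $W$ of side }R_0 .
\end{equation}
Let $v$ be admissible for $Y$ with $\|v\|_q>S_k|v|$. If $\delta\le1/2$ and $\vol E_\delta\le2$, then $v$
has a zero in every cube of side $4$ in $K_k$. Lemma~\ref{lem:local} gives a nonzero function $\chi v$,
supported in a cube $W$ of side $R_0(\eps)$, with $\|\chi v\|_q\ge(1-\eps)^\alpha S_k|\chi v|$. Let $t$ be
the volume of the set of points with distance more than $\delta$ from the zeros of $\chi v$. This set lies
in $E_\delta\cap W$. We can move the support into $B(0,R_0+1)$ without changing $t$ or the norms, by
translating in the first $k$ coordinates and in those in which the support stays at distance more than one
from $\partial K_k$. Lemma~\ref{lem:solid} with $g=0$ and a tolerance $\eps'$, followed by \eqref{eq:FK},
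gives
\[
 (1-\eps)^\alpha S_k\le(1+\eps')(t+\eps')^\alpha S_k+\eps'
\]
for small $\delta$. If $\eps'$ is small enough, this forces $t\ge1-2\eps$ and proves \eqref{eq:hole}.

There are $e^{o(\lambda)}$ cells. Hence \eqref{eq:hole} and \eqref{eq:cells} yield
$\PP[Y>\kappa]\le e^{-(1-2\eps)\lambda+o(\lambda)}$. Conversely, there is $v\in X_k$ with $\|v\|_q>S_k|v|$ and
$\vol\{v\ne0\}\le1+\eps$. For large $\lambda$ a translate of it is supported in $A$, and it vanishes on $P$ with
probability at least $e^{-(1+\eps)\lambda}$. This proves the first assertion.

\medskip\noindent\textbf{Step 2: Local dilations.}
Fix $u\in\R$ and a small $\eps>0$, and put $R=(R_0(\eps)+12)/\eps$. From now on $C$ may depend on $u$, but not on
$\eps$, $R$ or $\delta$, and $\lambda$ is large. We consider the $e^{o(\lambda)}$ points $z\in\Z^d$ for which
$B(z,R)$ meets $A$. Define $z'$ by $z_i'=0$ if $|z_i|\le2R$, by $z_i'=a_i$ if $|z_i-a_i|\le2R$, and by $z_i'=z_i$
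otherwise. With $(1+\tau)^d=1+u/\lambda$, let
\[
 \Phi_z(x)=x+\tau\,\xi_z(x),\qquad\xi_z(x)=(x-z')\,\psi\big((x-z)/R\big).
\]
The derivatives of $\xi_z$ of orders $1,\dots,s$ are bounded by $C$, and its $i$-th component vanishes where the
$i$-th coordinate is $0$ or $a_i$. So $\Phi_z$ is a smooth diffeomorphism that maps $A$ onto $A$ and $K_k$ onto
$K_k$. On $B(z,R)$ it is a dilation by $1+\tau$, and it moves no point by more than $CR/\lambda$.

The function $w_z=\log\det D\Phi_z$ is supported in $B(z,2R)$, is bounded by $C/\lambda$ in modulus, and equals
$\log(1+u/\lambda)$ on $B(z,R)$. From $\int_A(e^{w_z}-1)=0$ we get $\lambda\int_Aw_z=O(R^d/\lambda)$. Conditioning
on the number of points and changing variables, we see that every measurable set $G$ of configurations satisfies
\begin{equation}\label{eq:change}
 \PP[P\in\Phi_z(G)]=\E\Big[\mathbf 1_G(P)\exp\sum_{x\in P}w_z(x)\Big].
\end{equation}

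\medskip\noindent\textbf{Step 3: Typical configurations.}
Let $G$ be the event that $Y>\kappa$, that $\vol E_\delta\le1+\eps$, and that
\begin{equation}\label{eq:typical}
 \sum_{x\in P}w_z(x)\ge\lambda\int_{A\setminus E_\delta}w_z-\eps\qquad\text{for all } z .
\end{equation}
We claim that $\PP[G]=(1-o(1))\,\PP[Y>\kappa]$ for each sufficiently small fixed $\delta$. By \eqref{eq:cells} and
Step~1, the event $\vol E_\delta>1+\eps$ is negligible in comparison with $Y>\kappa$. For a fixed union $U$ of cells
and $0<y\le1$, the exponential Markov inequality gives
\begin{align*}
 \PP\Big[\sum_{x\in P\setminus U}w_z(x)<\lambda\int_{A\setminus U}w_z-\eps\Big]
 &\le\exp\Big(-y\lambda\eps+\lambda\int_{A\setminus U}\big(e^{-y\lambda w_z}-1+y\lambda w_z\big)\Big)\\
 &\le\exp\big(-\lambda(y\eps-Cy^2R^d)\big).
\end{align*}
For small $y$ this is at most $e^{-c_1\lambda}$, where $c_1\in(0,1)$ does not depend on $\delta$. The event is
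independent of $P\cap U$. Now let $\delta$ be so small that \eqref{eq:hole} holds both for $\eps$ and for $c_1/4$.
On the event $Y>\kappa$, $\vol E_\delta\le1+\eps$, the set $E_\delta$ is then one of $e^{o(\lambda)}$ possible sets
$U$, all of volume at least $1-c_1/2$. So \eqref{eq:typical} fails on this event with probability at most
$e^{o(\lambda)}e^{-(1-c_1/2)\lambda}e^{-c_1\lambda}$, which is negligible as well. This proves the claim.

Let $G_z$ be the part of $G$ where $\vol(E_\delta\cap B(z,R-5))\ge1-2\eps$. By \eqref{eq:hole},
\begin{equation}\label{eq:many}
 \sum_z\PP[G_z]\ge(2R-R_0-11)^d\,\PP[G].
\end{equation}
On $G_z$ we have $\vol(E_\delta\setminus B(z,R-5))\le3\eps$, and therefore
$\lambda\int_{E_\delta}w_z\le u+C\eps$. With \eqref{eq:change} and \eqref{eq:typical} we obtain
\begin{equation}\label{eq:cost}
 \PP[P\in\Phi_z(G_z)]\ge e^{-u-C\eps}\,\PP[G_z].
\end{equation}

\medskip\noindent\textbf{Step 4: The effect of the dilation on $Y$.}
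Define $h$ by $(\theta h/2)^d=4\eps$ and put $\eta=h+h^{d\alpha}$. We may assume $h\le1$ and $\delta\le\theta h/4$.
A cube of side $\theta h$ in $A$ that misses $P$ contains empty cells of total volume at least $4\eps$. Hence,
\begin{equation}\label{eq:meets}
 \text{if $P\in G_z$, every cube of side $\theta h$ in $A$ that misses $P$ meets }B(z,R-5).
\end{equation}
Let $P\in G_z$, and let $v$ be admissible for $Y$ with $|v|=1$ and $\|v\|_q>S_k$. By \eqref{eq:meets},
Lemma~\ref{lem:zeros} applies to $O=K_k\setminus B(z,R-2)$ and gives
\begin{equation}\label{eq:small}
 \|v\|_{L_q(O)}+\sum_{|\gamma|<s}\|D^\gamma v\|_{L_p(O)}\le C\eta .
\end{equation}
Outside $B(z,R)$, the map $\Phi_z$ distorts the derivatives of order $s$ by a relative amount $O(1/\lambda)$,
which is not negligible. We compensate for this by damping $v$ there. Take a smooth $\zeta\colon\R^d\to[0,1]$ that
vanishes on $B(z,R-2)$, equals one outside $B(z,R-1)$, and has derivatives up to order $s$ bounded by $C$. Put
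\[
 \tilde v=(1-C_1\zeta/\lambda)\,v\qquad\text{and}\qquad V=\tilde v\circ\Phi_z^{-1},
\]
with a constant $C_1$ that is chosen below. The function $V$ vanishes on $\Phi_z(P)$ and outside $A$.

Let $B=K_k\cap B(z,R)$ and $B'=K_k\setminus B$. By the chain rule, for $|\beta|=s$ the difference
$(D^\beta V)\circ\Phi_z-D^\beta\tilde v$ is a combination of the $D^\gamma\tilde v$, $1\le|\gamma|\le s$, with
coefficients $O(1/\lambda)$. The Jacobian is $1+O(1/\lambda)$. On $B'$ we have $\tilde v=(1-C_1/\lambda)v$, so
\eqref{eq:small} gives
\[
 (1+\tau)^{s-d/p}\,|V|_{\Phi_z(B')}\le(1+C_2/\lambda)(1-C_1/\lambda)\,|v|_{B'}+C\eta/\lambda,
\]
where $C_2$ depends only on $d,s,p,q,u$. We choose $C_1=C_2$. On $B$ the map is a dilation, and the Leibniz rule and
\eqref{eq:small} give
\[
 (1+\tau)^{s-d/p}\,|V|_{\Phi_z(B)}=|\tilde v|_B\le|v|_B+C\eta/\lambda .
\]
Together, $(1+\tau)^{s-d/p}|V|\le1+C\eta/\lambda$. Moreover, $(1+\tau)^{-d/q}\|V\|_q$ is the $L_q$-norm of $v$
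multiplied by a weight that equals one outside $O$ and $1+O(1/\lambda)$ on $O$. By \eqref{eq:small} it is at least
$S_k-C\eta/\lambda$. Thus $\|V\|_q/|V|\ge(1+\tau)^{d\alpha}S_k(1-C\eta/\lambda)$, and we conclude that
\begin{equation}\label{eq:gain}
 Y>\kappa\big(1+(u-C\eta)/\lambda\big)\qquad\text{on }\Phi_z(G_z).
\end{equation}

\medskip\noindent\textbf{Step 5: Counting.}
By Lemma~\ref{lem:zeros} there is $c_0>0$, depending only on $d,s,p,q$, such that $Y>\kappa$ implies that some cube
of side $c_0$ in $A$ misses $P$. We may assume $\theta h\le c_0/2$. Suppose that $\Phi_z(P)=\Phi_{\bar z}(\bar P)$
with $P\in G_z$ and $\bar P\in G_{\bar z}$, and let $x$ be the center of such a cube for $P$. Corresponding points of
$P$ and $\bar P$ differ by at most $CR/\lambda$, so the cube of side $\theta h$ around $x$ misses $\bar P$. By
\eqref{eq:meets}, $\bar z\in B(x,R)$. Hence no configuration lies in more than $(2R+1)^d$ of the sets $\Phi_z(G_z)$.
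Combining this with \eqref{eq:many}, \eqref{eq:cost} and \eqref{eq:gain}, we arrive at
\[
 \liminf\frac{\PP[Y>\kappa(1+(u-C\eta)/\lambda)]}{\PP[Y>\kappa]}
 \ge e^{-u-C\eps}\Big(\frac{2R-R_0-11}{2R+1}\Big)^d\ge e^{-u-C\eps}(1-\eps)^d .
\]
Let $\eps\to0$, so that $\eta\to0$. For any $u'<u$, the lower limit in the proposition, taken with $u'$, is thus at
least $e^{-u}$. Letting $u\downarrow u'$ completes the proof.
\end{proof}

\subsection{Maxima over independent blocks}

It remains to combine Proposition~\ref{prop:tail} with the block method of extreme value theory, see \cite{LLR83}.

\begin{proof}[Proof of Theorem~\ref{thm:gumbel}]
Put $\ell=(\log n)^6$ and $L=(\log n)^7$.

\medskip\noindent\textbf{Step 1: The centering.}
For $0\le k\le d$, consider $A_k=[0,L]^k\times[0,2\ell]^{d-k}$ in $\Omega=K_k$ with a Poisson process of intensity
one, and define
\[
 \sigma_k(t)=\PP[Y(A_k)>t],\qquad
 \mu_k(t)=2^{d-k}\binom dk\Big(\frac{n^{1/d}}L\Big)^k\sigma_k(t).
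\]
Let $t=t(n)\asymp\log n$. After scaling by $\lambda^{-1/d}$ with $\lambda=t/\kappa_k$, Proposition~\ref{prop:tail}
applies. We use it at $t$ with the shift $u/\kappa_k$, and at $t+u$ with the shift $-u/\kappa_k$. This gives
\begin{equation}\label{eq:ratio}
 \sigma_k(t)=e^{-(1+o(1))t/\kappa_k}\qquad\text{and}\qquad
 \frac{\sigma_k(t+u)}{\sigma_k(t)}\to e^{-u/\kappa_k}\quad\text{for all }u\in\R .
\end{equation}
For $k\ge1$ let $t_k=\inf\{t\ge0:\mu_k(t)\le1\}$ and $b_{n,k}=t_k/\kappa_k$. The first relation in \eqref{eq:ratio}
yields $b_{n,k}=(k/d+o(1))\log n$. Since $\mu_k(t_k+u)\le1<\mu_k(t_k-u)$ for $u>0$, the second yields
$\mu_k(t_k)\to1$ and then $\mu_k(t_k+u)\to e^{-u/\kappa_k}$. By monotonicity, this convergence is uniform on every
half-line $[u_0,\infty)$.

Let $t^*=\max_{k\ge1}t_k$. By Lemma~\ref{lem:cut}, $t_k/t_1$ tends to $k\kappa_k/\kappa_1\le k2^{1-k}$. This limit is
less than one if $k\ge3$, and also if $k=2$ and $p<q$. In these cases, and for $k=0$, we have $\mu_k(t^*+u)\to0$.
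Let $F_n$ denote the distribution function that appears in the first claim of the theorem. For fixed $u$ and
$t=t^*+u$, all $\mu_k(t)$ are bounded, and
\begin{equation}\label{eq:F}
 \exp\Big(-\sum_{k=0}^d\mu_k(t)\Big)=F_n(t)+o(1).
\end{equation}
The distribution functions $F_n(t^*+\cdot\,)$ are tight and uniformly Lipschitz.

\medskip\noindent\textbf{Step 2: Poisson points in a cube.}
Let $\Omega=Q=[0,T]^d$ with any sequence $T=(1+o(1))n^{1/d}$, and let $P$ be a Poisson process of intensity one on $Q$.
We call $[0,2\ell]$ and $[T-2\ell,T]$ end intervals. The intervals $[i\ell,(i+2)\ell]\subset(0,T)$ with $i\in\N$ are
called short, and the intervals $[jL,(j+1)L]$ with $1\le j\le\lfloor T/L\rfloor-2$ are called long. A \emph{window}
of type $k$ is a product of $k$ short intervals and $d-k$ end intervals in any order. A \emph{block} of type $k$ is
defined in the same way with long intervals. Every subset of $Q$ of diameter at most $\ell$ lies in a window.

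With probability tending to one, every cube of side $\theta h$ in $Q$ meets $P$, where $h=C(\log n)^{1/d}$ with a large
constant. Then $Y(Q)\le C\log n$ by Lemma~\ref{lem:zeros}. Lemma~\ref{lem:local} with $M=\lfloor(\log n)^2\rfloor$, for
which $M^2h\le\ell$, gives
\begin{equation}\label{eq:sandwich}
 \max_{A\text{ block}}Y(A)\le Y(Q)\le\max_{W\text{ window}}Y(W)+\frac C{\log n}.
\end{equation}

Let $t=t^*+u$ with fixed $u$. The blocks have disjoint interiors, so their values are independent. There are
$2^{d-k}\binom dk(\lfloor T/L\rfloor-2)^k$ blocks of type $k$, and each has a value above $t$ with probability
$\sigma_k(t)\to0$. By \eqref{eq:F}, the left-hand side of \eqref{eq:sandwich} is at most $t$ with probability
$F_n(t)+o(1)$.

A window of type $k$ has a value above $t$ with some probability $\sigma_k'(t)$. The box $A_k$ contains
$m=\lfloor L/(2\ell)\rfloor^k$ copies of this window with disjoint interiors. Thus
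$1-\sigma_k(t)\le(1-\sigma_k'(t))^m$, which implies $\sigma_k'(t)\le C(\ell/L)^k\sigma_k(t)$. Only a fraction
$O(\ell/L+L/T)$ of the short intervals is not contained in a long one. So there are $o((T/\ell)^k)$ windows of type $k$
that lie in no block. The probability that one of them has a value above $t$ is $o(\mu_k(t))=o(1)$. With
\eqref{eq:sandwich} and the Lipschitz continuity of $F_n$, we obtain
\begin{equation}\label{eq:poisson}
 \PP[Y(Q)\le t^*+u]=F_n(t^*+u)+o(1)\qquad\text{for all }u\in\R .
\end{equation}

\medskip\noindent\textbf{Step 3: A fixed number of points.}
Let $n_\pm=n\pm n^{2/3}$. Let $P_\pm$ be initial segments of the sequence $x_1,x_2,\dots$ whose lengths are Poisson
variables with means $n_\pm$, independent of the sequence. With probability tending to one,
$P_-\subset\{x_1,\dots,x_n\}\subset P_+$. Dilation by $n_\pm^{1/d}$ turns $P_\pm$ into processes as in Step~2, and we
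denote the resulting values of $Y(Q)$ by $Y_\pm$. Also with probability tending to one, Lemma~\ref{lem:zeros} gives
$Y_\pm\le C\log n$ and
\[
 |v|\le\|v\|_{W_p^s}\le\big(1+C(\log n/n)^{1/d}\big)|v|\qquad\text{whenever }N_n(v)=0 .
\]
On these events, $Y_+-o(1)\le Z_n\le Y_-+o(1)$. Since $F_n$ and $t^*$ do not depend on the choice of $T$, relation
\eqref{eq:poisson} also holds for $Z_n$. By monotonicity, tightness and the Lipschitz bound, it holds uniformly in $u$.
This is the first claim.

If $p<q$ or $d=1$, then $t^*=t_1$ for large $n$ and only the term $k=1$ survives in \eqref{eq:F}. This gives the second
claim. The last one follows from the case of equality in \eqref{eq:two}.
\end{proof}

\begin{rem}
Let $p<q$, and let $N_n'$ be an independent copy of $N_n$. Theorem~\ref{thm:gumbel} implies
\[
 \lim_{n\to\infty}\PP\bigg[\frac{r(N_n,0)}{r(N_n',0)}\le1+\frac{d\alpha\,x}{\log n}\bigg]=\frac1{1+e^{-x}},
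 \qquad x\in\R,
\]
since the difference of two independent Gumbel variables is logistic. This comparison of two runs involves neither the
constants $S_k$ nor the centering. For $p=q$, edges and two-dimensional faces may compete. The same competition leads to
the two-term laws that Penrose~\cite[Theorems~3.2 and~3.3]{Pe23} found for the Euclidean covering radius of the square and
the three-dimensional cube.
\end{rem}

\begin{rem}
Some questions remain open. The numbers $b_{n,k}$ are defined as quantiles, and we have determined only their leading
term. If $p\ne2$ and $q<\infty$, we do not know in general whether $S^*=S_1$, that is, whether zero is asymptotically the
worst data. In this range Theorem~\ref{thm:const} covers both radii, while Theorem~\ref{thm:gumbel} covers only
$r(N_n,0)$.
\end{rem}

\begin{thebibliography}{99}

\bibitem{AFTL97} A.~Alvino, V.~Ferone, G.~Trombetti, and P.-L.~Lions.
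Convex symmetrization and applications.
\emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 14:275--293, 1997.

\bibitem{AFP00} L.~Ambrosio, N.~Fusco, and D.~Pallara.
\emph{Functions of Bounded Variation and Free Discontinuity Problems}.
Oxford University Press, 2000.

\bibitem{DV75} M.~D.~Donsker and S.~R.~S.~Varadhan.
Asymptotics for the Wiener sausage.
\emph{Comm. Pure Appl. Math.}, 28:525--565, 1975.

\bibitem{HKNPU} A.~Hinrichs, D.~Krieg, E.~Novak, J.~Prochno, and M.~Ullrich.
On the power of random information. arXiv:1903.00681, 2019.

\bibitem{Ja86} S.~Janson.
Random coverings in several dimensions.
\emph{Acta Math.}, 156:83--118, 1986.

\bibitem{Ka10} G.~A.~Kalyabin.
Sharp estimates for derivatives of functions in the Sobolev classes $\mathring W_2^r(-1,1)$.
\emph{Proc. Steklov Inst. Math.}, 269:137--142, 2010.

\bibitem{KNS22} D.~Krieg, E.~Novak, and M.~Sonnleitner.
Recovery of Sobolev functions restricted to iid sampling.
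\emph{Math. Comp.}, 91:2715--2738, 2022. Numbering as in arXiv:2108.02055.

\bibitem{KS24} D.~Krieg and M.~Sonnleitner.
Random points are optimal for the approximation of Sobolev functions.
\emph{IMA J. Numer. Anal.}, 44:1346--1371, 2024. arXiv:2009.11275.

\bibitem{KU26} D.~Krieg and M.~Ullrich.
Approximation of functions: optimal sampling and complexity. arXiv:2602.02066, 2026.

\bibitem{LLR83} M.~R.~Leadbetter, G.~Lindgren, and H.~Rootz\'en.
\emph{Extremes and Related Properties of Random Sequences and Processes}. Springer, 1983.

\bibitem{NWW05} F.~J.~Narcowich, J.~D.~Ward, and H.~Wendland.
Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting.
\emph{Math. Comp.}, 74:743--763, 2005.

\bibitem{NW08} E.~Novak and H.~Wo\'zniakowski.
\emph{Tractability of Multivariate Problems. Volume I: Linear Information}.
European Mathematical Society, 2008.

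\bibitem{Pe23} M.~D.~Penrose.
Random Euclidean coverage from within.
\emph{Probab. Theory Related Fields}, 185:747--814, 2023. Numbering as in arXiv:2101.06306.

\bibitem{SU23} M.~Sonnleitner and M.~Ullrich.
On the power of iid information for linear approximation. arXiv:2310.12740, 2023.

\bibitem{Sz98} A.-S.~Sznitman.
\emph{Brownian Motion, Obstacles and Random Media}. Springer, 1998.

\bibitem{Sz23} A.-S.~Sznitman.
On the spectral gap in the Kac--Luttinger model and Bose--Einstein condensation.
arXiv:2203.08123, 2022.

\bibitem{Ta94} G.~Talenti.
Inequalities in rearrangement invariant function spaces.
In \emph{Nonlinear Analysis, Function Spaces and Applications, Vol.~5}, pages 177--230. Prometheus, Prague, 1994.

\end{thebibliography}

\end{document}
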